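# Online Learning of the Minimum Variance Controller with Zeros on the Unit Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to make the output of an unknown, partially observed linear stochastic system follow a reference. With a known model, the best choice is the minimum variance controller. Guarantees for its adaptive version, the self-tuning regulator, rest on the minimum phase assumption that all zeros lie strictly inside the unit circle. This assumption fails as soon as a plant is subject to a random walk disturbance. We show that learning remains possible on the closed unit disc. A single least-squares controller, which is told only the input delay, has regret $O(\log^2N\log\log N)$ with high probability after $N$ steps, for all multivariable systems with a stable Kalman filter, an invertible leading gain and no zero outside the disc. Zeros on the circle may be repeated, the plant may be open-loop unstable, and disturbances and references may grow polynomially. For autoregressive systems with a known order bound, the regret is $O(\log N)$. Conversely, for unit delay and Gaussian noise, every controller fails to have sublinear regret when the noise excites a zero outside the disc, apart from a set of zero locations of Hausdorff dimension zero. The upper bounds carry an argument of Tsiamis and Pappas for online Kalman filtering over to the zero dynamics of a feedback loop.

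## 1 Introduction

The self-tuning regulator of Åström and Wittenmark (1973) is one of the basic designs of adaptive control. It fits a predictor of the output by least squares and picks the input that makes the prediction equal to the reference. Its analysis, from Goodwin et al. (1981) and Guo and Chen (1991) to Singh et al. (2024) and Liu (2026), assumes a minimum phase system and a bounded reference. These assumptions bound the input energy by the output and noise energies, and that bound closes the stability argument.

Simple examples fall outside this theory. Suppose that $y_{k+1}=u_k+d_{k+1}$, where the disturbance $d_{k+1}=d_k+e_{k+1}$ is a random walk. Then
$$y_{k+1}=y_k+u_k-u_{k-1}+e_{k+1},$$
which has a zero at $1$. The optimal input must grow like $\sqrt k$ to cancel the drift. Seasonal and repeatedly integrated disturbances give complex and repeated zeros on the circle, and a sampled double integrator has a zero at $-1$. The usual remedy for drift is to build a known integrator into the model (Clarke et al., 1987). We know of no result that says whether minimum variance performance can be learned when the locations and multiplicities of such zeros are unknown.

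We answer this question and show where learning stops being possible. The contributions are the following.

**Polylogarithmic regret for non-explosive zeros:** We give a controller with regret $O(\log^2N\log\log N)$, with high probability and uniformly in $N$, when all zeros lie in the closed unit disc. It needs no order bound, stabilizing controller, probing signal or positive real condition. It knows nothing about the leading gain matrix.

**Logarithmic regret for autoregressive systems:** For autoregressive systems with inputs (ARX) and a known order bound, the regret is $O(\log(N/\delta))$ with probability $1-\delta$ under sub-Gaussian noise. Singh et al. (2024, arXiv version) asked whether this order is possible in finite time for stable, minimum phase, scalar plants.

**The unit circle is the threshold:** For unit delay and Gaussian noise, no controller has sublinear regret in the presence of an excited zero outside the disc, except for a negligible set of locations. This holds even if arbitrarily large inputs are allowed.

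**Learning the internal model:** If the zeros on the circle come only from the disturbance, our input stays within polylogarithmic total squared distance of the optimal input, although both may be unbounded.

### 1.1 Related work

Guo and Chen (1991) proved stability and optimality of least-squares self-tuning. Asymptotic logarithm laws were obtained by Lai and Wei (1987) and Guo (1995). Liu (2026) recently treated the unmodified scalar regulator with unknown gain. Finite-time bounds are due to Singh et al. (2024), who use probing and clipping for stable ARX plants in a known compact set. They obtain $O(\log N)$ for bounded noise and a higher power of $\log N$ for sub-Gaussian noise. Madhusudanarao and Singh (2026) extend that approach to changing plants. All of these works assume minimum phase.

Modes on the unit circle have been handled for noise-free disturbances (Goodwin and Chan, 1983), and Li and Weiss (2026) study unknown harmonic disturbances with additive noise. Our modes are driven by the noise and are unbounded. For general quadratic costs the regret is of order $\sqrt N$ (Simchowitz and Foster, 2020), with polylogarithmic rates under excitation or identifiability conditions (Lale et al., 2020; Vignola et al., 2026). We use no such condition.

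Our main tool comes from Tsiamis and Pappas (2020), who study prediction without inputs. They regress on a logarithmic window of the past, updated in epochs. They also observe that a polynomial annihilating the state matrix writes each regressor as a combination of earlier regressors plus a small residual. The Gram matrix therefore normalizes a new regressor, however large it is. Ghai et al. (2020) use a related idea. We apply it to the zero dynamics. The residual then contains the controller's own errors, and the new work is to close this loop.

We also use the least-squares recursion of Lai and Wei (1982), and a product bound in the spirit of Guo and Chen (1991). Correcting an estimate through its covariance matrix to avoid a singular gain is a known device (Lozano and Zhao, 1994; Moctezuma and Lozano, 1994; Guo, 1995). The lower bound combines Prony's method with a counting argument like that of Rissanen (1986). It reflects the link between unstable modes and feedback communication (Elia, 2004).

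**Paper organization.** Section 2 states the problem and Section 3 gives the controller. Section 4 contains the two main theorems and an outline of the analysis. Sections 5 and 6 discuss extensions and open questions. The Appendix has the full proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius and $^*$ for the conjugate transpose. Sequences are zero at negative times. The backward shift is $q$, so that $(qx)_k=x_{k-1}$.

## 2 Problem Formulation

Consider a system in innovation form,
$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+e_k,\qquad k\ge0, \tag{1}$$
where $x_k\in\mathbb R^n$, $u_k,y_k\in\mathbb R^m$ and $x_0$ is deterministic. The state includes the states of any disturbance model. The controller chooses $u_k$ after seeing $y_0,\dots,y_k$. Let $(\mathcal F_k)_{k\ge-1}$ be a filtration to which $e_k$ and $u_k$ are adapted.

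**Assumption 1.** The matrix $F=A-KC$ satisfies $\rho(F)<1$. For some $\sigma>0$, the noise is conditionally $\sigma$-sub-Gaussian:
$$\mathbb E[\exp(v^*e_k)\mid\mathcal F_{k-1}]\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v\in\mathbb R^m.$$

The steady-state Kalman filter puts an observable Gaussian state-space model in this form, provided that the process noise reaches every mode and the measurement noise is nondegenerate (Anderson and Moore, 1979). We place no condition on $\rho(A)$.

**Assumption 2.** For a known delay $\tau\ge1$, we have $CA^jB=0$ for $0\le j<\tau-1$, and the leading gain $H=CA^{\tau-1}B$ is invertible.

Let $s_k$ be the desired value of $y_{k+\tau}$. It is deterministic and is revealed by time $k$. With $D=CA^{\tau-1}$, iterating (1) gives
$$y_{k+\tau}-s_k=\varepsilon_k+\eta_{k+\tau},\qquad \varepsilon_k=Dx_{k+1}-s_k,\qquad \eta_{k+\tau}=e_{k+\tau}+\sum_{j=1}^{\tau-1}CA^{\tau-1-j}Ke_{k+j}. \tag{2}$$
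No controller affects $\eta_{k+\tau}$. The *minimum variance controller* knows the model and $x_0$, and chooses $u_k$ so that $\varepsilon_k=0$.

**Problem 1.** Without knowledge of $n,A,B,C,K,x_0,\sigma$, choose the inputs so that the regret
$$\mathcal R_N=\sum_{k=0}^{N-1}\|y_{k+\tau}-s_k\|^2-\sum_{k=0}^{N-1}\|\eta_{k+\tau}\|^2$$
grows sublinearly. Determine for which locations of the zeros this is possible.

Define the square loss $\mathcal L_N=\sum_{k<N}\|\varepsilon_k\|^2$. Then
$$\mathcal R_N=\mathcal L_N+2\sum_{k<N}\varepsilon_k^*\eta_{k+\tau}. \tag{3}$$

### 2.1 Zero Dynamics Background

Set $J=-H^{-1}DA$, $A_0=A+BJ$ and $K_0=(I-BH^{-1}D)K$. Solving the definition of $\varepsilon_k$ for $u_k$ shows that, under any controller,
$$\begin{aligned}u_k&=Jx_k-H^{-1}DKe_k+H^{-1}(\varepsilon_k+s_k),\\ x_{k+1}&=A_0x_k+K_0e_k+BH^{-1}(\varepsilon_k+s_k).\end{aligned} \tag{4}$$
We call the eigenvalues of $A_0$ the *zeros*. Away from the origin they are the invariant zeros of $(A,B,C)$. Minimum phase means $\rho(A_0)<1$.

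A zero $\zeta$ is *excited* if some vector $v$ satisfies $v^*A_0=\zeta v^*$ and $v^*K_0\ne0$. Every mode with $|\zeta|\ge1$ that the input cannot reach, such as a disturbance mode, is an excited zero. Indeed, $v^*A=\zeta v^*$ and $v^*B=0$ give $v^*A_0=\zeta v^*$ and $v^*K_0=v^*K$. The last vector is nonzero, since otherwise $v^*F=\zeta v^*$.

**Assumption 3 (Non-explosive zeros and reference).** We have $\rho(A_0)\le1$. The sequence $\psi(q)s$ is bounded for some real polynomial $\psi$ with $\psi(0)=1$ and no root in the open unit disc.

The polynomial $\psi$ is unknown to the controller. Bounded references correspond to $\psi=1$, and polynomial trends to powers of $1-q$.

## 3 Online Control Algorithm

For a past horizon $p\ge1$, define
$$z_k=\begin{bmatrix}u_k\\y_k\end{bmatrix},\qquad Z_k=\begin{bmatrix}z_k^*&\cdots&z_{k-p+1}^*\end{bmatrix}^*,\qquad G=\begin{bmatrix}D[B\ K]&\cdots&DF^{p-1}[B\ K]\end{bmatrix}.$$
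Since $x_{k+1}=Fx_k+[B\ K]z_k$, we have the regression
$$Dx_{k+1}=GZ_k+b_k,\qquad y_{k+\tau}=GZ_k+b_k+\eta_{k+\tau}. \tag{5}$$
The bias is $b_k=DF^px_{k+1-p}$ if $k+1\ge p$, and $b_k=DF^{k+1}x_0$ otherwise. Let $E$ consist of the first $m$ columns of $I_{2mp}$. Then $E^*Z_k=u_k$ and $GE=H$.

The plant may be unstable, so time alone does not determine the size of the data. We therefore define epochs through the observed energy
$$r_k=k+2+\sum_{t<k}\|z_t\|^2 .$$
Given $\ell_{\rm init}\ge1$, the *levels* are the numbers $2^i\ell_{\rm init}$, $i\ge0$. Let $\ell_k$ be the smallest level that is at least $\log r_k$. An *epoch* is a maximal interval of times with the same level. Every epoch is finite, since $r_k\ge k+2$.

The horizon at level $\ell$ is $p(\ell)$. We call a function $p:[1,\infty)\to\{1,2,\dots\}$ *admissible* if it is nondecreasing and
$$p(2\ell)\le4p(\ell)\ \text{ for all }\ell,\qquad \sup_{\ell\ge1}e^{\ell}\|F^{p(\ell)}\|^2<\infty. \tag{6}$$
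The choice $p(\ell)=\lceil\ell\log(1+\ell)\rceil$ is admissible for every system satisfying Assumption 1.

**Algorithm 1 (Online Control Algorithm).** The inputs are $\tau$, $\ell_{\rm init}$ and $p(\cdot)$. At each time $k\ge0$:

1. Observe $y_k$. Set $p=p(\ell_k)$ and $\lambda=\ell_k\,p(\ell_k)$.
2. With $\mathcal I_k=\{k-\tau,k-2\tau,\dots\}\cap[0,\infty)$, compute
$$V_k=\lambda I+\sum_{t\in\mathcal I_k}Z_tZ_t^*,\qquad \hat G_k=\sum_{t\in\mathcal I_k}y_{t+\tau}Z_t^*\,V_k^{-1}.$$
3. Set $Q_k=\lambda E^*V_k^{-1}E$. Compute a polar decomposition $\hat G_kEQ_k^{-1}=U_kM_k$, with $U_k$ orthogonal and $M_k\succeq0$, by a fixed measurable rule.
4. Set $\tilde G_k=\hat G_k+\lambda U_kE^*V_k^{-1}$. Apply the input $u_k$ that solves $\tilde G_kZ_k=s_k$.

The coefficient of $u_k$ in Step 4 is
$$\tilde H_k=\tilde G_kE=U_k(M_k+I)Q_k, \tag{7}$$
which is always invertible. The matrix $\tilde G_k$ is the ridge estimate obtained by centering the leading gain at $U_k$. For $m=1$, $U_k$ is the sign of the estimated gain. Within an epoch, all quantities admit rank-one updates. They are recomputed from the stored data when the level changes.

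The regularization $\lambda$ is deliberately as large as the log-determinant of the Gram matrix. This choice replaces persistency of excitation in the analysis.

## 4 Regret Analysis

We give one result for zeros in the closed disc and one for zeros outside it.

**Theorem 1 (Regret for non-explosive zeros).** Let Assumptions 1–3 hold and let $p(\cdot)$ be admissible. There is a constant $c$, depending only on the system, $x_0$, $\sigma$, the reference and $p(\cdot)$, with the following property. For every $\delta\in(0,1)$, Algorithm 1 with $\ell_{\rm init}=\log(e/\delta)$ satisfies, with probability at least $1-\delta$,
$$\max\{\mathcal R_N,\mathcal L_N\}\le c\,L\,p(L)\quad\text{for all }N\ge1,\qquad\text{where }L=\log(3N/\delta).$$

Three choices of the horizon are of interest.

| Knowledge besides $\tau$ | $p(\ell)$ | Regret |
|---|---|---|
| None | $\lceil\ell\log(1+\ell)\rceil$ | $O(L^2\log(1+L))$ |
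| A number $\beta>0$ with $\rho(F)^{2\beta}<1/e$ | $\lceil\beta\ell\rceil$ | $O(L^2)$ |
| ARX of order at most $p_0$, so that $F^{p_0}=0$ | $p_0$ | $O(L)$ |

The order $\log N$ in the last row is unavoidable already for minimum phase systems (Lai, 1986; Lai and Wei, 1987). The multiplicities of the zeros affect $c$ but not the power of $L$. Our constant is large, since it depends exponentially on quantities such as $\sup_p\|G\|_F^2$. Exponential transients are known to be necessary in related problems without an initial stabilizing controller (Chen and Hazan, 2021).

With a known model, zero regret is possible wherever the zeros lie, at the price of exponentially large inputs. The next theorem shows that large inputs do not help a learner.

**Theorem 2 (Regret for explosive zeros).** Let $\tau=1$ and $s=0$. Fix $m$ and any causal, possibly randomized controller. There is a set $\mathcal X\subset\mathbb C$ of Hausdorff dimension zero, depending only on the controller, with the following property. Consider any system (1), of any order, that satisfies Assumptions 1 and 2 and has i.i.d. noise $\mathcal N(0,R)$ with $R\succ0$. If it has an excited zero $\zeta\notin\mathcal X$ with $|\zeta|>1$, then
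$$\limsup_{N\to\infty}\mathcal R_N/N>0\quad\text{almost surely}.$$

The set $\mathcal X$ is Lebesgue null in the plane, and its intersection with the real axis is null on the line. Some exceptional set is needed, since the controller might happen to be the minimum variance controller of the system.

### 4.1 Regret analysis overview

The proof of Theorem 1 is deterministic on a noise event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix C. We write $\lesssim$ for inequality up to a constant that does not depend on time, level or $\delta$. Let $h_k=Z_k^*V_k^{-1}Z_k$.

**Regression term.** Least squares controls the errors after division by $1+h_k$.

**Lemma 1 (Normalized errors).** On $\mathcal E$, in every epoch,
$$\|(\hat G_k-G)V_k^{1/2}\|_F^2+\|(\tilde G_k-G)V_k^{1/2}\|_F^2\lesssim\lambda,\qquad \sum_{k\in\text{epoch}}\frac{\|\varepsilon_k\|^2}{1+h_k}\lesssim\lambda .$$

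**Lemma 2 (Estimated gain).** On $\mathcal E$, we have $\|\tilde H_k^{-1}\|\lesssim1$ for all $k$.

**Unbounded regressors.** The direct bound $h_k\le\|Z_k\|^2/\lambda$ is polynomially large. To avoid it, define
$$Z_k^\circ=Z_k-EH^{-1}\varepsilon_k .$$
This is the regressor with $u_k$ replaced by the optimal input. The following result is a closed-loop counterpart of Lemma 2 of Tsiamis and Pappas (2020).

**Lemma 3 (Zero dynamics recursion).** There are real numbers $a_1,\dots,a_d$ and an integer $\nu$, all independent of $p$, such that under any controller
$$Z_k^\circ=\sum_{j=1}^da_jZ_{k-j\tau}+\Delta_k,\qquad \|\Delta_k\|^2\lesssim p\Big(1+\max_{t\le k}\|e_t\|^2\Big)+\Lambda_k,$$
where $\Lambda_k=\sum_{t=k-p-\nu}^{k-1}\|\varepsilon_t\|^2$.

Each $Z_{k-j\tau}$ already appears in $V_k$, so its size does not matter. Only the recent loss $\Lambda_k$ remains, and we obtain the main inequality.

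**Lemma 4 (Loss within an epoch).** There is a constant $c_1$ such that, on $\mathcal E$, in every epoch,
$$\sum_{k\in\text{epoch}}\frac{\|\varepsilon_k\|^2}{\lambda+\Lambda_k}\le c_1 .$$

**Combining the epochs.** By Lemma 4, an epoch amplifies the loss by at most a constant factor. The total loss is therefore polynomial in the level. Since the zeros are non-explosive, this forces the level to be logarithmic in time. There must then be a recent window with very small loss. Restarting the argument from that window removes the accumulated factors.

## 5 Extensions

**Inputs and states.** Let $u_k^{\rm mv},x_k^{\rm mv}$ be the signals of the minimum variance controller under the same noise. By (4), the differences $\tilde x=x-x^{\rm mv}$ and $\tilde u=u-u^{\rm mv}$ satisfy
$$\tilde x_{k+1}=A_0\tilde x_k+BH^{-1}\varepsilon_k,\qquad \tilde u_k=J\tilde x_k+H^{-1}\varepsilon_k,\qquad\tilde x_0=0 .$$
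Suppose that $A_0$ is stable on the reachable subspace of $(A,B)$. This holds for a minimum phase plant driven by a non-explosive disturbance model. The impulse response from $\varepsilon$ is then summable, so on the event of Theorem 1,
$$\sum_{k<N}\big(\|\tilde u_k\|^2+\|\tilde x_k\|^2\big)\lesssim\mathcal L_N\lesssim L\,p(L).$$
The controller thus reproduces the growing input that cancels the disturbance, without being given its model.

**Almost sure bounds.** The algorithm need not be tuned to a confidence level. For any fixed $\ell_{\rm init}\ge1$, Lemma C.2 shows that the noise inequalities hold almost surely with a finite random constant. The proof of Theorem 1 is pathwise, so
$$\limsup_{N\to\infty}\frac{\max\{\mathcal R_N,\mathcal L_N\}}{\log N\;p(\log N)}<\infty\quad\text{almost surely}.$$

## 6 Conclusion and Future Work

Minimum variance control can be learned with polylogarithmic regret when the zeros lie in the closed unit disc. For unit delay and Gaussian noise, it generically cannot be learned when an excited zero lies outside.

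Several questions remain. For general systems, our bound exceeds $\log N$ by at least one logarithmic factor. Assumption 1 excludes modes on the unit circle that receive no noise, such as an exactly sinusoidal disturbance. We assume that the delay is known and is the same in all channels, and we have not proved the lower bound for longer delays. We also do not know whether the original regulator, with fixed regularization and no gain correction, has the guarantees of Theorem 1.

# Appendix

## A Notation and organization of the Appendix

Appendix B contains the deterministic facts about the system, and Appendix C constructs the noise event. Appendix D treats one epoch. Theorems 1 and 2 are proved in Appendices E and F.

For a fixed level $\ell$, we set $p=p(\ell)$ and $\lambda=\ell p$, so that $\lambda\ge\ell\ge1$. With these parameters, we define $Z_t,V_t,\hat G_t,Q_t,h_t,b_t$ from the closed-loop data at *all* times $t$, including times outside the epoch of level $\ell$. We also set
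$$f_t=(\hat G_t-G)Z_t,\qquad W_t=\|(\hat G_t-G)V_t^{1/2}\|_F^2 .$$
These quantities and $\varepsilon_t$ are $\mathcal F_t$-measurable, and $V_{t+\tau}=V_t+Z_tZ_t^*$. By (6) and monotonicity,
$$p(a\ell)\le4a^2p(\ell)\quad\text{for all }a\ge1. \tag{A.1}$$
Constants may depend on the quantities listed in Theorem 1 and on the constant $c_0$ of Appendix C. They never depend on $\ell_{\rm init}$ in any other way.

## B Linear Systems Theory

### B.1 Bounds for the bias and the energy

**Lemma B.1.** We have $\sup_p\|G\|_F<\infty$. If $r_k\le e^\ell$, then the bias at level $\ell$ satisfies $\sum_{t\le k}\|b_t\|^2\lesssim1$.

*Proof.* The first claim follows from $\sum_j\|F^j\|<\infty$. The same fact and Young's convolution inequality, applied to $x_{t+1}=Fx_t+[B\ K]z_t$, give
$$\sum_{t\le k}\|x_t\|^2\lesssim1+\sum_{t<k}\|z_t\|^2\le r_k .$$
Since $p\ge1$, we obtain
$$\sum_{t\le k}\|b_t\|^2\le\sum_{j\ge1}\|DF^jx_0\|^2+\|DF^p\|^2\sum_{t\le k}\|x_t\|^2\lesssim1+e^\ell\|F^p\|^2 .$$
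The right side is bounded by (6). ∎

**Lemma B.2.** There is a constant $\mu$ such that, for all $k$,
$$r_k\lesssim(k+2)^\mu\Big(1+\max_{t\le k}\|e_t\|^2+\mathcal L_k\Big).$$

*Proof.* By Assumption 3 and the Jordan form, $\|A_0^j\|\lesssim(j+1)^n$. The power series coefficients of $1/\psi$ grow at most polynomially, and hence so does $\|s_t\|$. For $t<k$, unrolling (4) expresses $z_t$ as a combination of $x_0$ and of $e_j,\varepsilon_j,s_j$ with $j\le t$. The coefficients are polynomially bounded in $k$, and $\|\varepsilon_j\|^2\le\mathcal L_k$. Squaring and summing over $t<k$ proves the claim. ∎

### B.2 Proof of Lemma 3

Let $\chi(q)=\det(I-qA_0)$ and factor $\chi(q)\psi(q)=\prod_{j=1}^d(1-\zeta_jq)$. Define
$$a(q)=\prod_{j=1}^d(1-\zeta_j^\tau q^\tau)=1-\sum_{j=1}^da_jq^{j\tau}.$$
This is a real polynomial divisible by $\chi\psi$.

Let $\iota$ be the sequence that equals $x_0$ at time zero and vanishes elsewhere. The second line of (4) reads
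$$(I-qA_0)x=qK_0e+qBH^{-1}(\varepsilon+s)+\iota .$$
Multiplying by $(a/\chi)(q)\operatorname{adj}(I-qA_0)$ gives
$$a(q)x=(a/\chi)(q)\operatorname{adj}(I-qA_0)\big[qK_0e+qBH^{-1}(\varepsilon+s)+\iota\big].$$
Now apply $a(q)$ to the first line of (4) and to $y=Cx+e$. Both $a$ and $a/\chi$ are divisible by $\psi$, so every term containing $s$ is bounded. Hence
$$a(q)z=N_1(q)e+N_2(q)\varepsilon+g,\qquad N_2(0)=\begin{bmatrix}H^{-1}\\0\end{bmatrix}, \tag{B.1}$$
where $g$ is a bounded deterministic sequence and $N_1,N_2$ are matrix polynomials. Let $\nu$ bound their degrees. None of these objects depends on $p$.

The blocks of $Z_k-\sum_ja_jZ_{k-j\tau}$ are $(a(q)z)_{k-i}$ for $0\le i<p$. In (B.1), the error $\varepsilon_k$ enters only the block $i=0$, and its contribution to the stacked vector is $EH^{-1}\varepsilon_k$. Subtracting this term leaves $\Delta_k$. Each remaining $\varepsilon_t$ has $k-p-\nu\le t<k$ and enters at most $\nu+1$ blocks. Summing the squared norms of the $p$ blocks gives the bound. ∎

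## C Statistical Toolbox

**Lemma C.1.** Let $(\mathcal G_j)$ be a filtration. Let $\xi_{j+1}\in\mathbb R^m$ be $\mathcal G_{j+1}$-measurable and $\bar\sigma$-sub-Gaussian given $\mathcal G_j$. Let $v_j\in\mathbb R^m$ and $\gamma_j\in[0,1]$ be $\mathcal G_j$-measurable. For $\theta>0$, each of the following holds with probability at least $1-e^{-\theta}$, simultaneously for all $N$:
$$\sum_{j<N}v_j^*\xi_{j+1}\le\frac18\sum_{j<N}\|v_j\|^2+4\bar\sigma^2\theta,\qquad \sum_{j<N}\gamma_j\|\xi_{j+1}\|^2\le2m\bar\sigma^2\sum_{j<N}\gamma_j+4\bar\sigma^2\theta .$$

*Proof.* Sub-Gaussianity gives
$$\mathbb E\Big[\exp\frac{v_j^*\xi_{j+1}-\|v_j\|^2/8}{4\bar\sigma^2}\,\Big|\,\mathcal G_j\Big]\le1 .$$
For an independent standard Gaussian vector $g$, we have $\exp(t\|\xi\|^2)=\mathbb E_g\exp(\sqrt{2t}\,g^*\xi)$. Exchanging expectations yields
$$\mathbb E\Big[\exp\frac{\gamma_j\|\xi_{j+1}\|^2}{4\bar\sigma^2}\,\Big|\,\mathcal G_j\Big]\le(1-\gamma_j/2)^{-m/2}\le e^{m\gamma_j/2}.$$
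Both claims follow from the maximal inequality for nonnegative supermartingales. ∎

Rescaling $v_j$ by positive and negative constants and letting $\theta\to\infty$ gives the following consequence. For every $\epsilon>0$, almost surely,
$$\Big|\sum_{j<N}v_j^*\xi_{j+1}\Big|\le\epsilon\sum_{j<N}\|v_j\|^2+O(1). \tag{C.1}$$

Let $\mathcal E(c_0)$ be the event that, for every level $\ell$ and every $k\ge0$ with $k+2\le e^\ell$,
$$\|e_k\|^2\le c_0\ell, \tag{C.2}$$
$$\sum_{t\in\mathcal I_k}\frac{f_t^*\eta_{t+\tau}}{1+h_t}\le\frac18\sum_{t\in\mathcal I_k}\frac{\|f_t\|^2}{1+h_t}+c_0\ell, \tag{C.3}$$
$$\sum_{t\in\mathcal I_k}\frac{h_t\|\eta_{t+\tau}\|^2}{1+h_t}\le c_0\sum_{t\in\mathcal I_k}\frac{h_t}{1+h_t}+c_0\ell, \tag{C.4}$$
$$\sum_{t<k}\varepsilon_t^*\eta_{t+\tau}\le\frac18\mathcal L_k+c_0\ell . \tag{C.5}$$

**Lemma C.2.** There is a constant $c_0$, independent of $\ell_{\rm init}$, such that $\mathbb P(\mathcal E(c_0))\ge1-e^{-\ell_{\rm init}}$. Moreover, almost surely $\mathcal E(c)$ holds for some finite $c$.

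*Proof.* By (2) and successive conditioning, $\eta_{t+\tau}$ is $\bar\sigma$-sub-Gaussian given $\mathcal F_t$, for a constant $\bar\sigma\ge\sigma$. Fix a level $\ell$ and put $\theta=(3+\log(1+3\tau))\ell$.

Apply Lemma C.1 along each residue class modulo $\tau$, with the three choices $v_t=f_t/(1+h_t)$, $\gamma_t=h_t/(1+h_t)$ and $v_t=\varepsilon_t$. This gives (C.3), (C.4) and, after summing over the classes, (C.5). Apply its second inequality to each single $e_k$ to get (C.2). The resulting $c_0$ depends only on $m,\tau,\bar\sigma$.

The failure probability at level $\ell$ is at most $(e^\ell+3\tau)e^{-\theta}\le e^{-2\ell}$. Summing over the levels gives at most $e^{-2\ell_{\rm init}}/(1-e^{-2})\le e^{-\ell_{\rm init}}$.

By the Borel–Cantelli lemma, almost surely only finitely many levels fail. Each level involves finitely many inequalities, which all hold once $c_0$ is enlarged. ∎

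We write $\mathcal E=\mathcal E(c_0)$. Appendices D and E take place on this event.

## D Analysis within one epoch

Fix an epoch with level $\ell$. Every time $k$ in it satisfies $k+2\le r_k\le e^\ell$, so Lemma B.1 and (C.2)–(C.4) apply.

### D.1 Proof of Lemma 1

Put $\omega_t=b_t+\eta_{t+\tau}$ and $S_t=(\hat G_t-G)V_t$. By (5), $S_{t+\tau}=S_t+\omega_tZ_t^*$, and $S_t=-\lambda G$ for $0\le t<\tau$. We also have $W_t=\operatorname{tr}(S_tV_t^{-1}S_t^*)$ and
$$V_{t+\tau}^{-1}=V_t^{-1}-\frac{V_t^{-1}Z_tZ_t^*V_t^{-1}}{1+h_t}. \tag{D.1}$$
It follows that
$$W_{t+\tau}-W_t=2\omega_t^*f_t+h_t\|\omega_t\|^2-\frac{\|f_t+h_t\omega_t\|^2}{1+h_t}=\frac{2\omega_t^*f_t+h_t\|\omega_t\|^2-\|f_t\|^2}{1+h_t}.$$
Let $k$ lie in the epoch and sum over $t\in\mathcal I_k$. Use $2b_t^*f_t\le4\|b_t\|^2+\|f_t\|^2/4$ and $\|\omega_t\|^2\le2\|b_t\|^2+2\|\eta_{t+\tau}\|^2$, together with (C.3) and (C.4). The result is
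$$W_k+\frac12\sum_{t\in\mathcal I_k}\frac{\|f_t\|^2}{1+h_t}\le\lambda\|G\|_F^2+4\sum_{t\le k}\|b_t\|^2+2c_0\sum_{t\in\mathcal I_k}\frac{h_t}{1+h_t}+4c_0\ell .$$

The matrix $V_k/\lambda$ has size $2mp$ and trace at most $2mp+p\sum_{t<k}\|z_t\|^2\le2mp\,r_k$. Since $\det V_{t+\tau}=(1+h_t)\det V_t$, the arithmetic-geometric mean inequality gives
$$\sum_{t\in\mathcal I_k}\frac{h_t}{1+h_t}\le\sum_{t\in\mathcal I_k}\log(1+h_t)=\log\det(V_k/\lambda)\le2mp\log r_k\le2m\lambda .$$
We also have $\|f_k\|^2\le W_kh_k$. With Lemma B.1, these bounds show that
$$W_k+\sum_{t\in\mathcal I_k\cup\{k\}}\frac{\|f_t\|^2}{1+h_t}\lesssim\lambda. \tag{D.2}$$

Next consider the correction in Step 4. Since $0\prec Q_k\preceq I$,
$$\|(\tilde G_k-\hat G_k)V_k^{1/2}\|_F^2=\lambda\operatorname{tr}Q_k\le m\lambda .$$
Together with (D.2), this proves the first claim.

Because $U_k$ is orthogonal, (D.1) gives
$$\frac{\|(\tilde G_k-\hat G_k)Z_k\|^2}{1+h_k}=\lambda(\operatorname{tr}Q_k-\operatorname{tr}Q_{k+\tau}). \tag{D.3}$$
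These terms telescope to at most $m\lambda$ along each residue class. Finally, (5) and $\tilde G_kZ_k=s_k$ give
$$\varepsilon_k=b_k-f_k-(\tilde G_k-\hat G_k)Z_k .$$
Apply Lemma B.1 and (D.2) at the last time of each residue class in the epoch, and add (D.3). This proves the second claim. ∎

### D.2 Proof of Lemma 2

Let $v$ be a unit vector. Put $\hat H_k=\hat G_kE$ and $\gamma=\|\tilde H_kv\|$. By (7) and $M_k\succeq0$,
$$\gamma^2=\|(M_k+I)Q_kv\|^2\ge\|M_kQ_kv\|^2+\|Q_kv\|^2=\|\hat H_kv\|^2+\|Q_kv\|^2 .$$
By (D.2),
$$\|(\hat H_k-H)v\|^2\le W_k\|V_k^{-1/2}Ev\|^2=\frac{W_k}{\lambda}\,v^*Q_kv\lesssim\|Q_kv\|\le\gamma .$$
Therefore $\|H^{-1}\|^{-1}\le\|Hv\|\lesssim\gamma+\sqrt\gamma$. This bounds $\gamma$ below by a positive constant. ∎

### D.3 Proof of Lemma 4

For $j\ge1$, either $Z_{k-j\tau}=0$ or $k-j\tau\in\mathcal I_k$. In both cases $\|V_k^{-1/2}Z_{k-j\tau}\|\le1$. Lemma 3, the bound $V_k\succeq\lambda I$ and (C.2) now give
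$$\lambda\|V_k^{-1/2}Z_k^\circ\|^2\le2\lambda\Big(\sum_j|a_j|\Big)^2+2\|\Delta_k\|^2\lesssim\lambda+\Lambda_k. \tag{D.4}$$

Since $GE=H$, equation (5) gives $GZ_k^\circ+b_k=s_k$. The control law gives $\tilde G_kZ_k^\circ+\tilde H_kH^{-1}\varepsilon_k=s_k$. Subtracting, we find
$$\varepsilon_k=H\tilde H_k^{-1}\big((G-\tilde G_k)Z_k^\circ+b_k\big).$$
By Lemmas 1, 2 and B.1 and by (D.4),
$$\|\varepsilon_k\|^2\lesssim\lambda\|V_k^{-1/2}Z_k^\circ\|^2+1\lesssim\lambda+\Lambda_k .$$
Returning to $Z_k=Z_k^\circ+EH^{-1}\varepsilon_k$, we obtain
$$\lambda(1+h_k)\le\lambda+2\lambda\|V_k^{-1/2}Z_k^\circ\|^2+2\|H^{-1}\varepsilon_k\|^2\lesssim\lambda+\Lambda_k .$$
Hence, by Lemma 1,
$$\sum_{k\in\text{epoch}}\frac{\|\varepsilon_k\|^2}{\lambda+\Lambda_k}\lesssim\frac1\lambda\sum_{k\in\text{epoch}}\frac{\|\varepsilon_k\|^2}{1+h_k}\lesssim1 .\qquad∎$$

## E Proof of Theorem 1

Write $\lambda_k=\ell_kp(\ell_k)$ and $w_k=p(\ell_k)+\nu$. Both sequences are nondecreasing. From now on, $\Lambda_k$ is taken at level $\ell_k$, so it is the loss over the $w_k$ times before $k$.

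**Loss over several epochs.** Suppose that the interval $[j,k]$ meets at most $\kappa$ epochs. For $j\le t\le k+1$, define
$$Y_t=\lambda_k+\sum_{i=j-w_k}^{t-1}\|\varepsilon_i\|^2 .$$
For $t\le k$ we have $Y_t\ge\lambda_t+\Lambda_t$, and so
$$Y_{t+1}\le\Big(1+\frac{\|\varepsilon_t\|^2}{\lambda_t+\Lambda_t}\Big)Y_t .$$
Multiplying these inequalities and using Lemma 4 yields
$$\sum_{t=j}^k\|\varepsilon_t\|^2\le e^{c_1\kappa}\Big(\lambda_k+\sum_{t=j-w_k}^{j-1}\|\varepsilon_t\|^2\Big). \tag{E.1}$$

**A first bound.** Take $j=0$ and write $\ell_k=2^i\ell_{\rm init}$. Since $2^i\le\ell_k$, and $\lambda_k\le4p(1)\ell_k^3$ by (A.1), there is a constant $c_2$ such that
$$\mathcal L_{k+1}\le e^{c_1(i+1)}\lambda_k\le c_2\ell_k^{c_2}. \tag{E.2}$$

**The level is logarithmic in time.** Lemma B.2, (C.2) and (E.2) give
$$\log r_k\lesssim\log(k+2)+\log\ell_k .$$
If $\ell_k>\ell_{\rm init}$, then $\log r_k>\ell_k/2$ by the definition of $\ell_k$. Any fixed multiple of $\log\ell$ is at most $\ell/4$ plus a constant. Thus there is $c_3\ge1$ such that, for all $k$,
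$$\log(k+2)\le\ell_k\le\max\{\ell_{\rm init},\,c_3\log(k+2)\}. \tag{E.3}$$

**Square loss bound.** We claim that the loss in an epoch of level $\ell=2^i\ell_{\rm init}$ is $\lesssim\ell p(\ell)$. Let $\ell_*$ be a large constant, fixed below. If $i=0$ or $\ell\le\ell_*$, then $i$ is bounded by a constant, and the claim follows from the first inequality in (E.2).

Otherwise, let $T$ and $k$ be the first and last times of the epoch, and put $w=p(\ell)+\nu$. By (E.3), $T+2\ge e^{\ell/c_3}$, while $w\le4p(1)\ell^2+\nu$. We can therefore fix $\ell_*$ so that $\ell>\ell_*$ implies
$$\Big\lfloor\frac T{2w}\Big\rfloor\ge c_2\ell^{c_2},\qquad \frac{\ell}{c_3}-\log2\ge\frac{\ell}{2c_3}.$$
The interval $[T/2,T)$ contains $\lfloor T/(2w)\rfloor$ disjoint blocks of $w$ consecutive times. By (E.2), one of these blocks has loss at most $1$. Let $j\le T$ be the first time after that block.

By (E.3), every $t\in[j,k]$ satisfies
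$$\ell\ge\ell_t\ge\log\frac{T+2}2\ge\frac{\ell}{2c_3}.$$
Hence $[j,k]$ meets at most $\kappa=1+\log_2(2c_3)$ epochs. By (E.1), the loss of the epoch is at most $e^{c_1\kappa}(\ell p(\ell)+1)$. This proves the claim.

The quantity $\ell p(\ell)$ at least doubles from one level to the next. Summing over the epochs gives $\mathcal L_N\lesssim\ell_Np(\ell_N)$.

**Final step.** Since $N+2\le e^{\ell_N}$, equations (3) and (C.5) give
$$\mathcal R_N\le\tfrac54\mathcal L_N+2c_0\ell_N\lesssim\ell_Np(\ell_N).$$
For $\ell_{\rm init}=\log(e/\delta)$, inequality (E.3) gives $\ell_N\le c_3L$. By (A.1), $\ell_Np(\ell_N)\le4c_3^3Lp(L)$. By Lemma C.2, the event $\mathcal E$ has probability at least $1-\delta$. ∎

## F Explosive case: Proof of Theorem 2

We show that sublinear loss forces the inputs to reveal $\zeta$ with exponential accuracy. At the same time the outputs look like white noise, so they carry too little information to single out more than a few values of $\zeta$.

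The controller is a sequence of measurable maps from $y_0,\dots,y_k$ and a random seed, independent of the noise, to $u_k$. The seed is $\mathcal F_{-1}$-measurable. Since $\tau=1$ and $s=0$, we have $D=C$, $CA_0=0$ and $y_{k+1}=\varepsilon_k+e_{k+1}$.

### F.1 The exceptional set

For a coordinate $i\le m$ and an order $d\ge1$, define the Hankel matrix
$$\Psi_k^{i,d}=\big(u^{(i)}_{k+j+j'}\big)_{0\le j,j'<d}.$$
Let $\mathcal Z_N$ be the set of all eigenvalues of the matrices $\Psi^{i,d}_{N-2d+1}(\Psi^{i,d}_{N-2d})^{-1}$, over those $i\le m$ and $d\le N/2$ for which the inverse exists. This set has at most $mN^2$ points. It is determined by the seed and $y_0,\dots,y_{N-1}$.

For a positive definite matrix $S$ with rational entries, let $\mathbb Q_S$ be the law under which the controller is fed i.i.d. $\mathcal N(0,S)$ outputs, independent of its seed. For positive rationals $\alpha,\gamma$, define
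$$X_N(S,\alpha,\gamma)=\Big\{\zeta\in\mathbb C:\ \mathbb Q_S\big(\operatorname{dist}(\zeta,\mathcal Z_N)\le e^{-\alpha N}\big)\ge e^{-\gamma N}\Big\},$$
$$\mathcal X=\bigcup_\alpha\bigcap_\gamma\bigcup_S\ \limsup_{N\to\infty}X_N(S,\alpha,\gamma).$$
This set depends only on the controller.

**Lemma F.1.** The set $\mathcal X$ has Hausdorff dimension zero.

*Proof.* Consider points of $X_N$ at mutual distances at least $3e^{-\alpha N}$. Each element of $\mathcal Z_N$ is within $e^{-\alpha N}$ of at most one of them. Taking expectations under $\mathbb Q_S$ shows that there are at most $mN^2e^{\gamma N}$ such points. A maximal family therefore gives a cover of $X_N$ by at most that many discs of radius $3e^{-\alpha N}$.

For $t>\gamma/\alpha$, the series $\sum_NN^2e^{\gamma N}e^{-t\alpha N}$ converges. Hence $\limsup_NX_N$ has dimension at most $\gamma/\alpha$. Countable unions preserve this bound, and the intersection over $\gamma$ reduces it to zero. ∎

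### F.2 The inputs reveal the zero

Fix a system as in Theorem 2 with an excited zero $\zeta$, $|\zeta|>1$. Let $\Omega_0=\{\mathcal L_N/N\to0\}$.

**Lemma F.2.** Almost surely on $\Omega_0$, there is a rational $\alpha>0$ such that $\operatorname{dist}(\zeta,\mathcal Z_N)\le e^{-\alpha N}$ for all large $N$.

*Proof.* We work on $\Omega_0$ and discard null sets, so that $\|\varepsilon_k\|+\|e_k\|=O(\sqrt k)$. Let $P_+$ be the spectral projection of $A_0$ for the eigenvalues of modulus greater than one. Let $A_+$ be the restriction of $A_0$ to the range of $P_+$, and define
$$\xi=P_+x_0+\sum_{j\ge0}A_+^{-j-1}P_+(K_0e_j+BH^{-1}\varepsilon_j).$$
By (4),
$$P_+x_k=A_0^k\xi-\sum_{j\ge0}A_+^{-j-1}P_+(K_0e_{k+j}+BH^{-1}\varepsilon_{k+j}). \tag{F.1}$$
The last sum and $(I-P_+)x_k$ grow at most polynomially. Thus, for some $\mu$,
$$u_k=JA_0^k\xi+O(k^\mu). \tag{F.2}$$

**The excited mode explodes.** Let $v^*A_0=\zeta v^*$ with $v^*K_0\ne0$, and put $g_k=v^*K_0e_k$. On the event $\{v^*\xi=0\}$, equation (F.1) gives $v^*x_k=\pi_k+\pi_k'$, where
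$$\pi_k=-\sum_{j\ge0}\zeta^{-j-1}g_{k+j},\qquad \pi'_k=-\sum_{j\ge0}\zeta^{-j-1}v^*BH^{-1}\varepsilon_{k+j}.$$
By Minkowski's inequality,
$$\Big(\sum_{k<N}|\pi_k'|^2\Big)^{1/2}\lesssim\sum_{j\ge0}|\zeta|^{-j}\mathcal L_{N+j}^{1/2}=o(\sqrt N).$$
The process $(\pi_k,g_k)$ is stationary, ergodic and square integrable. The ergodic theorem and the Cauchy–Schwarz inequality therefore give
$$\sum_{k<N}|v^*x_k|^2=O(N),\qquad \frac1N\sum_{k<N}(v^*x_k)\overline{g_k}\to-\zeta^{-1}\mathbb E|g_0|^2\ne0 .$$
However, $v^*x_k$ is $\mathcal F_{k-1}$-measurable. Applying (C.1) to the real and imaginary parts shows that the same average tends to zero. Hence $v^*\xi\ne0$ almost surely on $\Omega_0$. In particular, $\xi$ has a nonzero component $\xi_\zeta$ in the generalized eigenspace of $\zeta$.

**The mode appears in the input.** Suppose that $JA_0^k\xi_\zeta=0$ for all $k\ge0$. Let $w$ be the last nonzero vector in the sequence $(A_0-\zeta I)^j\xi_\zeta$. Then $A_0w=\zeta w$ and $Jw=0$, so $Aw=\zeta w$. Moreover $Cw=\zeta^{-1}CA_0w=0$. Thus $Fw=\zeta w$, which contradicts $\rho(F)<1$.

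It follows that some coordinate $\phi_k$ of $JA_0^k\xi$, say the $i$th, contains a term $\zeta^k$ times a nonzero polynomial in $k$. Let $d$ be the order of the minimal linear recurrence of $\phi$, and let $\Gamma$ be its companion matrix. The eigenvalues of $\Gamma$ include $\zeta$, and all of them have modulus greater than one.

**Recovery of the zero.** Let $\Phi_k=(\phi_{k+j+j'})_{0\le j,j'<d}$, so that $\Phi_{k+1}=\Gamma\Phi_k$. The matrix $\Phi_0$ is invertible. Otherwise a nontrivial combination of $\phi_k,\dots,\phi_{k+d-1}$ would vanish for $k=0,\dots,d-1$, hence for all $k$, contradicting minimality. Thus $\|\Phi_k^{-1}\|=O(\theta^k)$ for some $\theta<1$.

By (F.2), the matrix $\Psi_k=\Psi_k^{i,d}$ equals $\Phi_k+O(k^\mu)$. For large $k$ it is therefore invertible, with $\|\Psi_k^{-1}\|=O(\theta^k)$, and
$$\Psi_{k+1}\Psi_k^{-1}-\Gamma=(\Psi_{k+1}-\Gamma\Psi_k)\Psi_k^{-1}=O(k^\mu\theta^k).$$
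Consequently $\det(\zeta I-\Psi_{k+1}\Psi_k^{-1})=O(k^\mu\theta^k)$. One of the $d$ eigenvalues of $\Psi_{k+1}\Psi_k^{-1}$ is then within $O((k^\mu\theta^k)^{1/d})$ of $\zeta$. Taking $k=N-2d$ completes the proof. ∎

### F.3 Change of measure

Suppose that $\mathbb P(\Omega_0)>0$. By Lemma F.2, there are a fixed rational $\alpha>0$ and an event $\Omega_1\subset\Omega_0$ of positive probability on which $\operatorname{dist}(\zeta,\mathcal Z_N)\le e^{-\alpha N}$ for all large $N$.

Given the seed and the past outputs, $y_k$ has law $\mathcal N(Cx_k,R)$ under $\mathbb P$. The log-likelihood ratio of $\mathbb P$ to $\mathbb Q_S$, for the seed and the first $N$ outputs, is therefore
$$\Xi_N=\frac N2\log\frac{\det S}{\det R}+\frac12\sum_{k<N}\big(y_k^*S^{-1}y_k-e_k^*R^{-1}e_k\big).$$
On $\Omega_0$ we have $\sum_{k<N}\|y_k-e_k\|^2=o(N)$. By the law of large numbers, almost surely on $\Omega_0$,
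$$\frac{\Xi_N}N\to\frac12\Big(\log\frac{\det S}{\det R}+\operatorname{tr}(S^{-1}R)-m\Big).$$
Given a rational $\gamma>0$, choose a rational $S$ so close to $R$ that this limit is less than $\gamma/2$. The events
$$\mathcal B_N=\big\{\operatorname{dist}(\zeta,\mathcal Z_N)\le e^{-\alpha N},\ \Xi_N\le\gamma N/2\big\}$$
then satisfy $\liminf_N\mathbb P(\mathcal B_N)\ge\mathbb P(\Omega_1)>0$. For all large $N$,
$$\mathbb Q_S(\mathcal B_N)\ge e^{-\gamma N/2}\,\mathbb P(\mathcal B_N)\ge e^{-\gamma N},$$
so $\zeta\in X_N(S,\alpha,\gamma)$. Since $\gamma$ was arbitrary, $\zeta\in\mathcal X$.

Thus $\zeta\notin\mathcal X$ implies that $\limsup_N\mathcal L_N/N>0$ almost surely. Finally, (3) and (C.1) give $\mathcal R_N\ge\mathcal L_N/2-O(1)$ almost surely, which proves Theorem 2. ∎
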